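# An Exponential Quantum Query Speedup for Gibbs Partition Functions in the Dobrushin Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that approximates the partition function of $n$ binary spins to relative error $\varepsilon$ using $\mathrm{polylog}(n/\varepsilon)/\varepsilon$ evaluations of the Hamiltonian and $\tilde O(n/\varepsilon)$ further gates. The Hamiltonian is a black box. We assume that its terms act on at most polylogarithmically many spins, that its fields are bounded, and that it satisfies Dobrushin's high-temperature condition, in Simon's form, with a fixed margin. The interaction hypergraph is unknown and may be dense. Classical algorithms need $\tilde\Omega(n^{4/3})$ evaluations already for pairwise interactions and constant $\varepsilon$. For logarithmic locality and inverse-polynomial or constant $\varepsilon$, they need $\tilde\Omega(n/\varepsilon^2)$ queries even with access to Gibbs samples, and our query count is optimal up to polylogarithmic factors. The speedup is exponential in queries, not in running time. Our main tool writes the mean of a suitably local observable into a phase, at a cost polylogarithmic in the number of qubits, although the standard deviation may be of order $\sqrt n$.

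## 1 Introduction

Partition functions encode free energies in physics, model evidence in statistics, and the answers to many counting problems. The standard way to approximate them is simulated annealing, which samples Gibbs distributions along a cooling schedule and multiplies estimates of consecutive ratios [2, 3, 4]. Quantum algorithms accelerate each part of this scheme, and the speedups obtained are at most quadratic [1, 5, 6, 7].

Arunachalam, Havlicek, Nannicini, Temme and Wocjan [1] ask how much a quantum computer can help with this problem, and which lower bounds hold when the Hamiltonian itself is accessible. We show that, for local Hamiltonians at high temperature, the advantage in the number of Hamiltonian evaluations is exponential.

### 1.1 Estimating partition functions

For $H:\{\pm1\}^n\to\mathbb R$, let
$$\mathsf Z(\beta)=\sum_x e^{-\beta H(x)},\qquad \mu_\beta(x)=e^{-\beta H(x)}/\mathsf Z(\beta).$$
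We absorb the target temperature into $H$ and estimate $\mathsf Z(1)$.

Let $J\ge1$ and $0<\gamma\le 1$. The class $\mathcal H(n,k,J,\gamma)$ consists of the Hamiltonians $H=\sum_e h_e$ in which $h_e$ depends only on the spins in a set $e$ with $1\le |e|\le k$, and for every spin $i$,
$$\sum_{e\ni i}\|h_e\|_\infty\le J,\qquad \sum_{e\ni i}(|e|-1)\|h_e\|_\infty\le 1-\gamma. \tag{1}$$
The second inequality is Simon's form [8] of Dobrushin's uniqueness condition. The energies need not be integers or have a fixed sign.

An algorithm knows $n,k,J,\gamma$, but neither the sets $e$ nor the terms $h_e$. A *query* returns the total energy $H(x)$. Quantum queries are made in superposition, and logarithmically many bits of precision will suffice. The *local field* at spin $i$ is
$$\phi_i(x)=\tfrac12\big(H(x^{i\to-1})-H(x^{i\to+1})\big).$$
Under $\mu_\beta$, the conditional mean of $x_i$ given the other spins is $\tanh(\beta\phi_i(x))$.

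The analysis in [1] rests on an identity for the coherent Gibbs states $|\mu_\beta\rangle=\sum_x\sqrt{\mu_\beta(x)}|x\rangle$:
$$|\langle\mu_\beta|\mu_{\beta'}\rangle|^2=\frac{\mathsf Z(\frac{\beta+\beta'}2)^2}{\mathsf Z(\beta)\mathsf Z(\beta')}.$$
The identity also exposes an obstacle. For independent spins in a unit field and $\beta,\beta'\in[0,1]$, the right-hand side is $e^{-\Theta(n(\beta-\beta')^2)}$. A schedule with constant overlaps therefore has $\Omega(\sqrt n)$ stages.

Thermodynamic integration,
$$\ln\mathsf Z(1)=n\ln2-\int_0^1\mathbb E_{\mu_\beta}[H]\,d\beta, \tag{2}$$
meets the same obstacle. The energy can have standard deviation of order $\sqrt n$, and general quantum mean estimators pay in proportion to the standard deviation [5, 9].

### 1.2 Results

Throughout, $n\ge 2$ and $0<\varepsilon\le1/10$, and algorithms must succeed with probability at least $4/5$. Constants in $O(\cdot)$ are absolute. We write $\Pi$ for any quantity bounded by $(kJ\gamma^{-1}\ln(n/\varepsilon))^{O(1)}$. Circuits consist of arbitrary one- and two-qubit gates with no geometric restriction, and a query counts as one layer.

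#### 1.2.1 Quantum contribution

**Theorem 1.1.** *There is a quantum algorithm that, for every $H\in\mathcal H(n,k,J,\gamma)$, approximates $\mathsf Z(1)$ to relative error $\varepsilon$. It makes $\Pi/\varepsilon$ queries, has depth $\Pi/\varepsilon$, and uses $n\Pi/\varepsilon$ other gates.*

The algorithm needs no Gibbs sampling oracle and no quantum random access memory (QRAM). The degree of the polynomial $\Pi$ is large, and we have not optimized it.

#### 1.2.2 Lower bounds

**Theorem 1.2.** *The following hold for large $n$.*

*(a) On $\mathcal H(n,2,1,\frac12)$ with $\varepsilon=1/10$, a classical algorithm needs $\Omega(n^{4/3}/\ln n)$ queries. If each query also returns all $n$ local fields, it needs $\Omega(n^{1/3}/\ln n)$ queries.*

*(b) Let $k=\lceil\log_2(n/\varepsilon^2)\rceil+k_0$ for a sufficiently large constant $k_0$, and suppose $k\le\sqrt n/8$. On $\mathcal H(n,k,1,\frac12)$, a classical algorithm needs $\Omega(n/(k^4\varepsilon^2))$ queries. This holds even if each query also returns all local fields and an exact sample from $\mu_\beta$, for a chosen $\beta\in[0,1]$.*

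*(c) On the class in (b), a quantum algorithm needs $\Omega(1/(k\varepsilon))$ queries.*

Quantum algorithms can extract a gradient from few function values [10, 11]. Parts (a) and (b) show that this does not account for our speedup, which survives when the classical algorithm is given the discrete gradient.

#### 1.2.3 A technical tool

We define a class of *stable* observables. For a stable $G$ and a known product state $|\psi\rangle$, Theorem 3.4 implements
$$|\psi\rangle\mapsto e^{i\langle\psi|G|\psi\rangle}|\psi\rangle$$
with polylogarithmically many gates $e^{itG}$. Between these gates, we rotate each qubit about its own axis in $|\psi\rangle$. The excitations created by the fluctuations of $G$ then cancel, while the phases due to its mean add up.

We apply the tool twice. First, it lets us update all $n$ spins in parallel using only the total energy. Second, we show that the energy at the end of a coherent parallel Glauber dynamics is stable whenever (1) holds. The tool then writes the integral in (2) into a single phase.

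#### 1.2.4 Applications

**Ising model.** Let $H=-\sum_{i<j}a_{ij}x_ix_j-\sum_i b_ix_i$, with couplings of either sign and bounded fields. Theorem 1.1 applies when $\max_i\sum_j|a_{ij}|\le1-\gamma$. For an explicit graph with $O(n)$ edges and fixed $\gamma$, evaluating $H$ takes $\tilde O(n)$ gates and polylogarithmic depth. The whole algorithm then has $\tilde O(n/\varepsilon)$ gates and depth $\mathrm{polylog}(n/\varepsilon)/\varepsilon$.

**The threshold.** Sly and Sun [12] show that approximating the zero-field antiferromagnetic Ising partition function on $\Delta$-regular graphs is NP-hard when $(\Delta-1)\tanh|a|>1$. For each fixed $\alpha>1$, this includes $|a|=\alpha/\Delta$ with $\Delta$ large. Hence no polynomial-time algorithm can replace $1-\gamma$ in (1) by a constant greater than $1$, unless $\mathrm{NP}\subseteq\mathrm{BQP}$.

#### 1.2.5 Comparison to prior works

Table 1 takes $k,J,\gamma$ to be constant. A step of Glauber dynamics, or of its quantum walk, makes $O(1)$ queries. The earlier algorithms are stated under normalization assumptions on the energies, and they also apply outside the class (1).

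| Reference | Algorithm | Queries to $H$ |
|---|---|---|
| Simulated annealing [2, 3, 4] | Classical | $\tilde O(n^2/\varepsilon^2)$ |
| Harrow and Wei [6]; Arunachalam et al. [1] | Quantum | $\tilde O(n^{3/2}/\varepsilon)$ |
| Cornelissen and Hamoudi [7] | Quantum | $\tilde O(n^{5/4}/\varepsilon)$ |
| This work | Quantum | $\mathrm{polylog}(n/\varepsilon)/\varepsilon$ |

*Table 1: Query complexity in the Dobrushin regime.*

Two recent lower bounds concern other models. Wang, Stilck França and Slezak [13] obtain the nearly tight bound $n/\varepsilon$ for quantum Hamiltonians given by a block encoding of normalization $\Theta(n)$. A value oracle is stronger, since it implements $e^{iH}$ directly. The bound $\Omega(\sqrt{q}/\varepsilon)$ reported in [14], where $q$ is the logarithm of the partition ratio, concerns algorithms built from Gibbs states, reflections and energy-controlled unitaries. Our algorithm acts on individual spins.

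Several ingredients have precedents. Averaging a Hamiltonian over single-qubit rotations is the idea behind dynamical decoupling and Hamiltonian reshaping [15, 16]. Smooth switching suppresses excitations in many-body adiabatic theorems [17]. Extrapolation in a step size is used for stochastic dynamics [18] and for product formulas [19]. Kothari and O'Donnell [9] estimate means through complex phases, using a reflection about the whole state. Theorem 1.2(b) adapts the independent-block construction of Ge, Lee and Lu [20], and (c) follows Chen and Nannicini [21].

## 2 Lower bounds

*Proof of Theorem 1.2(a).* We reduce from gap Hamming distance. Two players hold $u,v\in\{0,1\}^m$ and must decide whether their distance is at least $m/2+\sqrt m$ or at most $m/2-\sqrt m$. With error $1/3$, this takes $\Omega(m)$ bits of communication [22].

Let $d=\lfloor cn^{1/3}\rfloor$ for a small constant $c$. Place $\lfloor n/(d+1)\rfloor$ disjoint cliques of size $d+1$ on the spins, so that there are $m=\Theta(nd)$ edges. With $a=1/(2d)$ and public random signs $s_e$, set
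$$H(x)=a\sum_{e=\{i,j\}}s_e(u_e-v_e)x_ix_j\in\mathcal H(n,2,1,\tfrac12).$$
The high-temperature expansion gives $\mathsf Z(1)=2^n(\cosh a)^{\mathrm{dist}(u,v)}W$. Here $W$ is a sum of terms $\pm(\tanh a)^{|F|}$ over the even subgraphs $F$ formed by edges with $u_e\ne v_e$.

The signs attached to distinct subgraphs are orthogonal random variables, and every even subgraph is an edge-disjoint union of cycles. Therefore
$$\mathbb E(W-1)^2\le\exp\Big(\sum_{l\ge3}nd^{l-1}a^{2l}\Big)-1=O(n/d^4)=o(1).$$
Also $\sqrt m\ln\cosh a=\Theta(\sqrt{n/d^3})\ge1$ when $c$ is small. An estimate of $\mathsf Z(1)$ thus solves the communication problem with probability $4/5-o(1)$.

Each of $H(x)/a$ and $\phi_i(x)/a$ is a difference of two integers of magnitude at most $m$, one known to each player. A query costs $O(\ln n)$ bits, or $O(n\ln n)$ bits if it includes the fields. Both bounds follow. ∎

*Proof of Theorem 1.2(b).* Take $B=\lfloor n/k\rfloor$ disjoint blocks $e$ of size $k$. Put $a=1/(2k)$, $t=\tanh a\ge1/(4k)$ and $\eta=4\varepsilon/(Bt)\le1/2$. Let $h_e(x)=a\,\xi_e(x_e)$, where all table entries $\xi_e(\cdot)\in\{\pm1\}$ are independent with a common mean $\theta\in\{\eta,-\eta\}$. Writing $\bar\xi_e$ for the average of a table,
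$$\ln\mathsf Z(1)=n\ln2+B\ln\cosh a+\sum_e\ln(1-t\bar\xi_e).$$
Expand each logarithm around $\bar\xi_e=\theta$. The sum of the linear terms has mean zero and variance $O(B2^{-k})$. The remainders have total expected magnitude $O(B2^{-k})$. For large $k_0$, the last sum is therefore within $\varepsilon$ of $B\ln(1-t\theta)$ with probability $0.99$. The two possible values differ by at least $2Bt\eta=8\varepsilon$, so the algorithm determines $\theta$ with probability at least $0.79$.

Each newly read entry contributes $O(\eta^2)$ to the Kullback–Leibler divergence between the two cases. Hence $\Omega(\eta^{-2})$ entries must be read in expectation. The energy and fields at a point involve $B(k+1)$ entries. Rejection sampling in each block produces an exact Gibbs sample from $O(B)$ entries in expectation. The number of queries is thus $\Omega(1/(\eta^2Bk))=\Omega(n/(k^4\varepsilon^2))$. ∎

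*Proof of Theorem 1.2(c).* We may assume $16\varepsilon\le t$, since otherwise the bound is a constant. Use one block, so that $\mathsf Z(1)=2^n(1-t\bar\xi)\cosh a$. Choose a multiple $\theta$ of $2^{1-k}$ in $[4\varepsilon/t,8\varepsilon/t]$. An estimate distinguishes $\bar\xi=0$ from $\bar\xi=-\theta$, which requires $\Omega(1/\theta)$ quantum queries to the table [23]. ∎

## 3 Quantum algorithm

Two value queries implement $e^{itH}$, controlled if needed. We treat this gate as exact until Section 3.5. A circuit has *cost* $c$ if it has at most $c$ queries, depth at most $c$, and at most $nc$ gates. It implements a unitary *with error $\delta$* if its output is always within $\delta$ of the ideal output with all ancillas restored. Such errors add under composition.

We use two facts about polynomials. By Markov's inequality, a degree-$d$ polynomial bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there. Also, the Lagrange basis polynomials for the Chebyshev nodes of an interval are bounded by $2$ on that interval.

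### 3.1 Stable observables

For a square matrix $A$, let $\operatorname{Im}A=(A-A^\dagger)/2i$. If $\|\operatorname{Im}A\|,\|\operatorname{Im}A'\|\le r$, then Grönwall's inequality and Duhamel's formula give
$$\|e^{iA}\|\le e^r,\qquad\|e^{iA}-e^{iA'}\|\le e^r\|A-A'\|. \tag{3}$$

An *involution* is a matrix with $A^2=I$. Its Hermitian part $R$ satisfies $R^2=I+(\operatorname{Im}A)^2$. So an involution with $\|\operatorname{Im}A\|\le r$ has norm at most $\sqrt{1+r^2}+r\le e^r$.

We identify a function on the cube with its multilinear extension, which can be evaluated on commuting involutions.

**Lemma 3.1.** *Let $f$ depend on a set $e$ of at most $k$ spins. Let $(A_j)$ and $(A'_j)$ each be a commuting family of involutions whose imaginary parts have norm at most $\rho$. Then*
$$\|f(A)\|\le e^{2k\rho}\|f\|_\infty,\qquad\|f(A)-f(A')\|\le e^{4k\rho}\|f\|_\infty\sum_{j\in e}\|A_j-A'_j\|.$$

*Proof.* For a uniformly random $u\subseteq e$, put $A_u=\prod_{j\in u}A_j$, which has norm at most $e^{k\rho}$. The inner product $\mathbb E_u\langle A_u\cdot,A_u\cdot\rangle$ makes every $A_j$ with $j\in e$ self-adjoint. Its norm is within a factor $e^{k\rho}$ of the original norm, in both directions. This proves the first bound.

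The matrix $W=\mathbb E_u A_uA'_u$ satisfies $A_jW=WA'_j$ for $j\in e$. Hence
$$f(A)-f(A')=f(A)(I-W)-(I-W)f(A').$$
Telescoping gives $\|A_uA'_u-I\|\le e^{2k\rho}\sum_{j\in u}\|A_j-A'_j\|$. Each $j$ lies in $u$ with probability $1/2$, and the second bound follows. ∎

A *spin operator* is a traceless Hermitian unitary acting on one qubit. For invertible $S$, write $A^S=S^{-1}AS$.

**Definition 3.2.** A matrix $S$ is *$\kappa$-tame* if it is invertible and $\|\operatorname{Im}\Sigma^S\|\le\kappa$ for every spin operator $\Sigma$. For $L\ge2$, a Hermitian $G$ on $m$ qubits is *$L$-stable* if, for every $(1/L)$-tame $S$ and every spin operator $\Sigma$,
$$\|G^S\|\le Lm,\qquad\|[G,\Sigma]^S\|\le L.$$

For $S=I$, the second inequality says that changing one qubit changes $G$ by a bounded amount. Stability asks that this persist under small non-unitary deformations. Conjugation by single-qubit unitaries permutes the spin operators, so it preserves stability.

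**Fact 3.3.** *Let $F=\sum_ef_e$ be a real diagonal observable with $1\le|e|\le k$ and $\sum_{e\ni i}\|f_e\|_\infty\le J$ for all $i$. Then $F$ is $(2k+9J)$-stable.*

*Proof.* For tame $S$, Lemma 3.1 gives $\|f_e^S\|\le \exp(1)\|f_e\|_\infty$, and we have $\|\Sigma^S\|\le \exp(1/2)$. Only the terms containing the qubit of $\Sigma$ contribute to the commutator. ∎

The proof of our main tool is in Appendix A.

**Theorem 3.4 (Mean to phase).** *Let $G$ be $L$-stable on $m$ qubits, let $|\psi\rangle$ be a known product state, and let $|s|\le1$ and $0<\delta\le1/2$. There is a product $\mathcal C$ of $O(L^3\ln^8(Lm/\delta))$ factors $W^\dagger e^{itG}W$ such that*
$$\big\|\mathcal C|\psi\rangle-e^{is\langle\psi|G|\psi\rangle}|\psi\rangle\big\|\le\delta.$$
*In each factor, $|t|\le 1$ and $W$ is a tensor product of single-qubit unitaries. Both $t$ and $W$ depend only on $L,m,\psi,s,\delta$.*

Larger values of $|s|$ are obtained by repetition. The circuit does not depend on $G$ except through the gates $e^{itG}$. It can therefore be applied to a family of $L$-stable observables indexed, in superposition, by another register.

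### 3.2 Local fields, in parallel

**Lemma 3.5.** *For $|t|\le1$, the unitary*
$$|x,a\rangle\mapsto \exp\Big(it\sum_ia_i\phi_i(x)\Big)|x,a\rangle,\qquad a\in\{0,\pm1\}^n,$$
*can be implemented with error $\delta$ at cost $\mathrm{poly}(k,J,\ln(n/\delta))$.*

*Proof.* For $v,B\subseteq[n]$, let $F_{x,v}(B)$ be the energy of $x$ after flipping the spins in $B\cap v$. As an observable on $n$ qubits holding $B$, it satisfies Fact 3.3. The gate $e^{itF_{x,v}}$ uses one gate $e^{itH}$ and $O(n)$ other gates in constant depth.

Let $g_{x,v}(p)$ be the mean of $F_{x,v}$ in the product state $(\sqrt{1-p}|0\rangle+\sqrt p|1\rangle)^{\otimes n}$. This is a polynomial of degree at most $k$ in $p$, and
$$g'_{x,v}(0)=2\sum_{i\in v}x_i\phi_i(x).$$
With $v_\pm=\{i:a_ix_i=\pm1\}$, it follows that
$$\sum_ia_i\phi_i(x)=\tfrac12\big(g'_{x,v_+}(0)-g'_{x,v_-}(0)\big).$$
By Lagrange interpolation and Markov's inequality, each derivative is a fixed linear combination of the values at the $k+1$ Chebyshev nodes of $[0,1]$, with coefficients $O(k^2)$. Apply Theorem 3.4 to each term, and then uncompute $v_\pm$. ∎

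Let $\operatorname{gd}(u)=\int_0^u\operatorname{sech}(w)\,dw$. This function is odd, is bounded and analytic on $|\operatorname{Im}u|\le1$, and satisfies $\sin\operatorname{gd}(u)=\tanh u$. On a register holding $x$ and $n$ further qubits with Pauli operators $Y_i$, define
$$\mathcal R_\beta=\prod_i\exp\Big(\tfrac i2\operatorname{gd}(\beta\phi_i(x))\,Y_i\Big).$$

**Lemma 3.6.** *For $\beta\in[0,1]$, $\mathcal R_\beta$ can be implemented with error $\delta$ at cost $\mathrm{poly}(k,J,\ln(n/\delta))$.*

*Proof.* We use generalized quantum signal processing [24]. Let $P$ be a Laurent polynomial of degree $d$ with $|P|\le1$ on the unit circle, and let $V$ be unitary. Then $P(V)$ is the top-left block of a circuit with one ancilla qubit, $O(d)$ gates $V^{\pm1}$ controlled by it, and $O(d)$ single-qubit gates on it.

Take $V_i=\exp(i\phi_i(x)Y_i/J)$, whose eigenphases lie in $[-1,1]$. In the eigenbasis of the $Y_i$, one use of Lemma 3.5 applies all the $V_i$, each with its own control qubit. So the $n$ signal processing circuits run in parallel.

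It remains to approximate $\exp(\frac i2\operatorname{gd}(\beta Ju))$ on $[-1,1]$ by $P(e^{iu})$. Let $D\ge1+\ln J$, and let $\chi$ be the triangle wave $\arcsin(\sin u)$ convolved with a Gaussian of variance $1/D$. Then $|\chi(u)-u|=O(e^{-D/8})$ on $[-1,1]$. Moreover, $\chi$ is entire and $|\chi'(u)|\le e^{D(\operatorname{Im}u)^2/2}$.

The periodic function $\exp(\frac i2\operatorname{gd}(\beta J\chi(u)))$ is therefore unimodular on the real line, and bounded and analytic on $|\operatorname{Im}u|\le1/(2J\sqrt D)$. Truncate its Fourier series at degree $O(JD^{3/2})$ and rescale. This gives an admissible $P$ with error $O(Je^{-D/8})$.

A block within $\eta$ of a unitary gives an implementation error $O(\sqrt\eta)$. Summing over the sites, $D=O(\ln(nJ/\delta))$ suffices. ∎

### 3.3 Glauber dynamics, coherently

Let $\mathcal P_{p,\beta}$ be the following Markov chain. Each spin, independently with probability $p$, is redrawn from its conditional distribution under $\mu_\beta$ given the current configuration. Thus
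$$(\mathcal P_{p,\beta}f)(x)=f(y),\qquad y_i=(1-p)x_i+p\tanh(\beta\phi_i(x)). \tag{4}$$
The updates are simultaneous, so $\mu_\beta$ is generally not stationary. We remove this bias in Section 3.4.

A coherent step uses two fresh qubits per site: a proposal in the state $|+\rangle$, and a coin in the state $\sqrt{1-p}|0\rangle+\sqrt p|1\rangle$. It applies $\mathcal R_\beta$ from the spins to the proposals. It then swaps each spin with its proposal if its coin is $1$.

Let $V$ be the circuit for $T\ge 1$ steps, and define
$$G=V^\dagger HV.$$
Let $|\psi\rangle$ be the initial product state of all $n(2T+1)$ qubits, with the spins set to $\mathbf 1$.

For involutions $A=(A_1,\dots,A_n)$ and $Y,Z,C$, define
$$\Phi_i(A;Y,Z,C)=\frac{I+C}2A_i+\frac{I-C}2\,Z\exp\big(i\operatorname{gd}(\beta\phi_i(A))Y\big).$$
Let $A_{i,t}$ be the Pauli $Z$ of spin $i$ after $t$ steps, in the Heisenberg picture. Then
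$$A_{i,t}=\Phi_i(A_{\cdot,t-1};Y_{i,t},Z_{i,t},C_{i,t}),\qquad G=H(A_{\cdot,T}), \tag{5}$$
where $Y_{i,t},Z_{i,t}$ are Pauli operators of the proposal and $C_{i,t}$ is the Pauli $Z$ of the coin.

Since $\langle+|Ze^{i\theta Y}|+\rangle=\sin\theta$, averaging one step over its fresh qubits reproduces (4). Hence
$$\langle\psi|G|\psi\rangle=(\mathcal P_{p,\beta}^TH)(\mathbf 1). \tag{6}$$

A classical simulation would compare the conditional probability with a random threshold, which is discontinuous in the field. The rotation is instead Lipschitz with constant $1$. This is what allows us to use the whole range of (1).

Put $c_{ij}=\sum_{e\ni i,j}\|h_e\|_\infty$ for $i\ne j$, and $c_{ii}=0$. This matrix is symmetric, with row sums at most $1-\gamma$. Fix $\rho_0=c_0\gamma/k$ for a sufficiently small absolute constant $c_0$.

A *$\kappa$-frame* is a tuple $(A;Y,Z,C)$ of involutions with two properties:

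- $Y$ and $Z$ anticommute, and all other pairs commute.
- The imaginary parts have norm at most $\rho_0$ for the $A_j$, and at most $\kappa$ for $Y,Z,C$.

Taking adjoints gives another $\kappa$-frame, on which $\Phi_i$ takes the adjoint value.

**Lemma 3.7 (One step).** *Let $\beta\in[0,1]$ and $0\le\kappa\le\rho_0/J$. For two $\kappa$-frames, put $\Delta_j=\|A_j-A_j'\|$ and $\Delta_*=\max\{\|Y-Y'\|,\|Z-Z'\|,\|C-C'\|\}$. Then*
$$\|\Phi_i-\Phi_i'\|\le(1+O(\kappa))\max\Big\{\Delta_i,\ (1+\tfrac\gamma2)\sum_jc_{ij}\Delta_j\Big\}+O(J\Delta_*).$$

The proof is in Appendix B.

**Theorem 3.8.** *For $\beta\in[0,1]$, the observable $G$ is $O(kJ^2T/\gamma)$-stable.*

*Proof.* Let $\kappa=c_1\gamma/(kJT)$ for a sufficiently small constant $c_1$, and let $S$ be $\kappa$-tame. The recursion (5) is preserved by conjugation with $S$.

We first bound $r_t=\max_i\|\operatorname{Im}A_{i,t}^S\|$. We have $r_0\le\kappa$. If $r_{t-1}\le\rho_0$, apply Lemma 3.7 to each conjugated frame and its adjoint. Since $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$, we obtain
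$$r_t\le(1+O(\kappa))r_{t-1}+O(J\kappa).$$
By induction, $r_t=O(JT\kappa)\le\rho_0$ for all $t\le T$. Lemma 3.1 now gives $\|G^S\|\le2nJ$.

Next, let $\Sigma$ be a spin operator on a qubit belonging to site $i_0$. The matrix $S'=\Sigma S$ is also $\kappa$-tame. The operators $Y,Z,C$ in the frames for $S$ and $S'$ agree at all sites except $i_0$, where they differ by $O(1)$. The same holds for the initial spins.

Put $\bar\Delta_i=\max_{t\le T}\|A^S_{i,t}-A^{S'}_{i,t}\|$. Iterating Lemma 3.7, and using $(1+O(\kappa))^T\le1+\gamma/4$, gives
$$\bar\Delta_i\le(1+\tfrac\gamma4)(1+\tfrac\gamma2)\sum_jc_{ij}\bar\Delta_j+O(JT)\,\mathbb 1[i=i_0].$$
Summing over $i$ yields $\sum_i\bar\Delta_i\le(1-\gamma/4)\sum_i\bar\Delta_i+O(JT)$, so $\sum_i\bar\Delta_i=O(JT/\gamma)$. By Lemma 3.1,
$$\|G^S-G^{S'}\|\le2\sum_e\|h_e\|_\infty\sum_{j\in e}\bar\Delta_j=O(J^2T/\gamma).$$
Finally, $[G,\Sigma]^S=(G^S-G^{S'})\Sigma^S$. ∎

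### 3.4 Removing the bias

Reducing the bias by taking $p$ small could require polynomially many steps. We extrapolate in $p$ instead. The following lemma is proved in Appendix C.

**Lemma 3.9.** *There are an integer $T\le\Pi$ and at most $\Pi$ triples $(w_l,p_l,\beta_l)\in[-2,2]\times(0,1]\times[0,1]$, depending only on $n,k,J,\gamma,\varepsilon$, such that every $H\in\mathcal H(n,k,J,\gamma)$ satisfies*
$$\big|\ln\mathsf Z(1)-n\ln2+\Psi\big|\le\varepsilon/4,\qquad\text{where}\quad \Psi=\sum_lw_l\,(\mathcal P^T_{p_l,\beta_l}H)(\mathbf 1).$$

### 3.5 The algorithm

*Proof of Theorem 1.1.* The algorithm has three steps.

1. For each triple in Lemma 3.9, let $G_l$ and $|\psi_l\rangle$ be the observable and product state of Section 3.3. Implement $e^{itG_l}=V_l^\dagger e^{itH}V_l$ using Lemma 3.6.
2. For $|s|\le1$, apply Theorem 3.4 to each $G_l$ with parameter $sw_l$. By (6) and Theorem 3.8, this produces the phase $e^{is\Psi}$ and restores the work registers.
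3. Estimate $\Psi$ by phase estimation, and output $2^ne^{-\hat\Psi}$.

To control the phase in step 2, it suffices to control the central gate $e^{itH}$ in each $e^{itG_l}$.

For step 3, note that $|\Psi|\le nJ+1$, and set $s_0=1/(2nJ+2)$. Run standard phase estimation on $e^{is_0\Psi}$ with $b=\log_2(1/(s_0\varepsilon))+O(1)$ bits. The $2^j$-th power takes $\lceil2^js_0\rceil$ uses of step 2, for a total of $b+O(1/\varepsilon)$ uses. With probability at least $9/10$, we have $|\hat\Psi-\Psi|\le\varepsilon/4$. The output is then within a factor $e^{\pm\varepsilon/2}$ of $\mathsf Z(1)$.

It remains to choose the errors. We do so from the outside in: first for Theorem 3.4, then for Lemma 3.6, and then for the rounding of $H$. At each of these levels there are at most $\Pi/\varepsilon$ calls. An error of $\varepsilon/\Pi$ per call, with a large enough $\Pi$, keeps the total below $1/20$. Costs depend only polylogarithmically on these errors, and $O(\ln(n\Pi/\varepsilon))$ bits of $H(x)$ suffice. The total cost is $\Pi/\varepsilon$, and the success probability is at least $4/5$. ∎

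## 4 Conclusion

For local binary spin systems in the Dobrushin regime, a quantum computer can approximate the partition function with exponentially fewer energy evaluations than any classical algorithm. The algorithm avoids the $\sqrt n$ stages of a cooling schedule by cancelling fluctuations at all sites at once.

### 4.1 Open questions

1. Can (1) be replaced by a spectral condition on the couplings, so as to include spin glasses?
2. Does the result extend to hard constraints, such as proper colorings, or to noncommuting Hamiltonians?
3. Can the polylogarithmic factors be made small enough to be useful at realistic sizes?

## A Proof of the mean-to-phase theorem

We need two lemmas. The first says that stable observables can be evolved for a short complex time.

**Lemma A.1.** *If $G_1,\dots,G_r$ are $L$-stable and $z_j\in\mathbb C$ satisfy $\sum_j|z_j|\le L^{-2}$, then $e^{z_rG_r}\cdots e^{z_1G_1}$ is $(1/L)$-tame.*

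*Proof.* Build the product continuously from $I$, one factor at a time. Along the $j$-th factor, $\frac d{du}\Sigma^{S(u)}=z_j[\Sigma,G_j]^{S(u)}$ for $0\le u\le1$. While $S(u)$ is tame, this derivative has norm at most $L|z_j|$. If $\sum_j|z_j|<L^{-2}$, no imaginary part can therefore reach $1/L$. The case of equality follows by continuity. ∎

The second is a real version of the Prouhet–Tarry–Escott problem.

**Lemma A.2.** *If $|\tau|\le1/(2D^2)$, there are $x_1,\dots,x_D,y_1,\dots,y_D\in[-1,1]$ with $\sum_l(x_l-y_l)=\tau$ and $\sum_l(x_l^r-y_l^r)=0$ for $2\le r\le D$.*

*Proof.* Let $y_l$ be the roots of the Chebyshev polynomial $\mathsf T_D$. Let $F$ be the polynomial part of $\mathsf T_D(x)e^{-\tau/x}$ at infinity. With $\mathcal Df=(f(x)-f(0))/x$, we have
$$F=\sum_{r\ge0}\frac{(-\tau)^r}{r!}\mathcal D^r\mathsf T_D.$$
By Markov's inequality, $\mathcal D$ has norm at most $D^2$ on polynomials of degree at most $D$, in the supremum norm on $[-1,1]$. Hence $|F-\mathsf T_D|\le e^{1/2}-1<1$ on that interval. So $F$ alternates in sign at the $D+1$ extrema of $\mathsf T_D$, and has $D$ roots $x_l\in(-1,1)$. Now compare coefficients in
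$$-\sum_{r\ge1}\frac{\sum_l(x_l^r-y_l^r)}{rx^r}=\ln\frac{F(x)}{\mathsf T_D(x)}=-\frac\tau x+O(x^{-D-1}).\qquad∎$$

*Proof of Theorem 3.4.* After a change of basis on each qubit, we may assume $|\psi\rangle=|0\rangle$. Let $N=\sum_{a=1}^m|1\rangle\langle1|_a$. For a large constant $C_0$, set
$$M=Lm,\quad D=\lceil C_0\ln(M/\delta)\rceil,\quad\sigma=\frac1{2L},\quad\omega=\frac\sigma{D^2},\quad R=\frac{D^2}\omega,\quad t_0=\frac1{2L^2}.$$
For $j\in\mathbb Z$, let $G_j=e^{ij\omega N}Ge^{-ij\omega N}$, which is $L$-stable. Let $w_j\propto e^{-j^2/2R^2}$ with $\sum_jw_j=1$. Define the entire function
$$U(z)=\cdots e^{izw_1G_1}\,e^{izw_0G_0}\,e^{izw_{-1}G_{-1}}\cdots=\sum_{r\ge0}U_rz^r.$$
By Lemma A.1 and passage to the limit, $U(z)$ and its partial products are $(1/L)$-tame for $|z|\le L^{-2}$. The matrix $e^{-\sigma N}$ is also $(1/L)$-tame, since it gives imaginary parts of norm at most $\sinh\sigma\le1/L$. Therefore
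$$\|G_j\|\le M,\qquad\|e^{\sigma N}G_je^{-\sigma N}\|\le M. \tag{7}$$

**Step 1: low orders create almost no excitations.** For $1\le r\le D$,
$$U_r=i^r\sum_{j_1\ge\dots\ge j_r}c_{\mathbf j}\,w_{j_1}\cdots w_{j_r}\,G_{j_1}\cdots G_{j_r}.$$
Here $c_{\mathbf j}\in(0,1]$ is the reciprocal of the product of the factorials of the multiplicities in $\mathbf j$. The total weight of this sum is $1/r!$.

Group the tuples into orbits under the common shift $j_a\mapsto j_a+u$, which preserves $c_{\mathbf j}$. The shift sends $\xi=G_{j_1}\cdots G_{j_r}|0\rangle$ to $e^{iu\omega N}\xi$. Within an orbit, the normalized weights form a distribution
$$g(u)\propto e^{-r(u+\bar j)^2/2R^2},$$
where $\bar j$ is the average of the $j_a$. So the orbit contributes its total weight times $\hat g(\omega N)\xi$, where $\hat g(\theta)=\sum_ug(u)e^{iu\theta}$.

For $\omega\le\theta\le\pi$, Poisson summation gives
$$|\hat g(\theta)|=O(e^{-R^2\omega^2/2r})=O(e^{-D^3/2}).$$
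This controls the component with $1\le N\le\pi/\omega$. By (7), both $\|\xi\|$ and $\|e^{\sigma N}\xi\|$ are at most $M^r$. The component with $N>\pi/\omega$ thus has norm at most $M^re^{-\pi D^2}$. Altogether,
$$\|(I-|0\rangle\langle0|)U_r|0\rangle\|=O(M^De^{-\pi D^2}). \tag{8}$$

**Step 2: the state returns.** Let $\nu(z)=\langle0|U(z)^{-1}NU(z)|0\rangle$. The coefficient of $z^a$ in $U(z)^{-1}$ has norm at most $M^a$. By (8), every Taylor coefficient of $\nu$ of order at most $D$ is
$$O(DmM^{2D}e^{-\pi D^2})=O(e^{-D^2}).$$
Tameness gives $|\nu(z)|\le2m$ for $|z|\le2t_0$. Cauchy's estimate bounds the higher coefficients, so $\nu(t)=O(m2^{-D})$ for real $|t|\le t_0$.

For real $t$, $U(t)$ is unitary, and $N\succeq I-|0\rangle\langle0|$. Hence $A(t)=\langle0|U(t)|0\rangle$ satisfies
$$\sqrt{1-|A(t)|^2}\le\eta,\qquad\eta=O(\sqrt m\,2^{-D/2}).$$

**Step 3: the phase is analytic.** We have $U'(z)=iU(z)B(z)$ with $B(z)=\sum_jw_jG_j^{S_j}$, where $S_j$ is the product of the factors of index at most $j$. Stability gives $\|B(z)\|\le M$ for $|z|\le2t_0$.

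Put $a(z)=\langle0|B(z)|0\rangle$ and $\varphi(z)=\int_0^za$. Then $\varphi$ is real on the real axis, $\varphi(0)=0$, and $\varphi'(0)=\langle0|G|0\rangle$. By Step 2, $|A'-iaA|\le\eta M$ on $[-t_0,t_0]$. Integrating gives
$$\big\|U(t)^{\pm1}|0\rangle-e^{\pm i\varphi(t)}|0\rangle\big\|=O(\eta M),\qquad|t|\le t_0.$$
On this interval, Cauchy's estimate also shows that $\varphi$ is within $M2^{-D}$ of its Taylor polynomial of degree $D$.

**Step 4: cancel the nonlinear terms.** Let $b=\lceil2D^2/t_0\rceil$ and $\tau=s/(bt_0)$, and take $x_l,y_l$ from Lemma A.2. Then
$$\sum_l\big(\varphi(t_0x_l)-\varphi(t_0y_l)\big)=t_0\tau\langle0|G|0\rangle+O(DM2^{-D}).$$
Consequently,
$$\Big(\prod_{l=1}^DU(t_0x_l)U(t_0y_l)^{-1}\Big)^b$$
maps $|0\rangle$ to $e^{is\langle0|G|0\rangle}|0\rangle$ with error $O(bDM^{3/2}2^{-D/2})$.

Finally, delete from each $U$ the factors with $|j|>RD$. This changes each $U$ by $O(Me^{-D^2/2})$. For large $C_0$, the total error is at most $\delta$. The number of remaining factors is $O(bD\cdot RD)=O(L^3D^8)$. ∎

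## B Proof of the one-step estimate

The probability density $\frac12\operatorname{sech}(\pi\xi/2)$ has characteristic function $\operatorname{sech}u$. Hence
$$\operatorname{gd}(u)=\int_{\mathbb R}\frac{\sin\xi u}{\xi}\cdot\tfrac12\operatorname{sech}(\pi\xi/2)\,d\xi,\qquad|\operatorname{Im}u|<\pi/2.$$
By (3), any matrices with $\|\operatorname{Im}F\|,\|\operatorname{Im}F'\|\le r\le1$ satisfy
$$\|\operatorname{gd}(F)-\operatorname{gd}(F')\|\le(1+O(r))\|F-F'\|. \tag{9}$$

*Proof of Lemma 3.7.* Put $s=\sum_jc_{ij}\Delta_j$, and define
$$F=\beta\phi_i(A),\qquad\Theta=\operatorname{gd}(F),\qquad Q=Ze^{i\Theta Y}.$$
We bound the differences of these quantities in turn. Each bound, applied to a frame and its adjoint, also controls an imaginary part. In that comparison, $s\le2\rho_0$ and $\Delta_*\le2\kappa$.

The field $\phi_i$ is a sum over $e\ni i$ of real functions of the spins in $e\setminus\{i\}$, each bounded by $\|h_e\|_\infty$. Lemma 3.1 gives
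$$\|F\|\le2J,\qquad\|F-F'\|\le e^{4k\rho_0}s,\qquad\|\operatorname{Im}F\|\le2\rho_0.$$
By (9), $\|\Theta-\Theta'\|\le e^{O(k\rho_0)}s$. Comparing with $F'=0$ gives $\|\Theta\|=O(J)$. Therefore
$$\|\Theta Y-\Theta'Y'\|\le e^{O(k\rho_0)}s+O(J\Delta_*).$$
Since $\Theta$ and $Y$ commute, the adjoint comparison gives $\|\operatorname{Im}(\Theta Y)\|=O(\rho_0+J\kappa)=O(\rho_0)$. By (3), $\|Q\|=O(1)$ and
$$\|Q-Q'\|\le e^{O(k\rho_0)}s+O(J\Delta_*)\le(1+\tfrac\gamma2)s+O(J\Delta_*),$$
provided $c_0$ is small enough.

Let $E=(I+C)/2$ and $\bar E=I-E$. These idempotents commute with $A_i$ and $Q$, so $\Phi_i=EA_iE+\bar EQ\bar E$. Up to an error of norm $O(\Delta_*)$,
$$\Phi_i-\Phi_i'=E(A_i-A_i')E+\bar E(Q-Q')\bar E. \tag{10}$$
Relative to its range and the orthogonal complement, $E=\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$ with $\|B\|=\|E-E^\dagger\|\le\kappa$. So $E$ is within $\kappa$ of an orthogonal projection. The right-hand side of (10) thus has norm at most $(1+O(\kappa))\max\{\Delta_i,\|Q-Q'\|\}$. ∎

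## C Proof of the extrapolation lemma

Let $K=\lceil C_0\ln(nJ/\varepsilon)\rceil$ for a large constant $C_0$, and let $\tau=K/\gamma$. Define
$$\mathcal L_{p,\beta}=\frac{\mathcal P_{p,\beta}-I}p,\qquad v(p,\beta)=(e^{\tau\mathcal L_{p,\beta}}H)(\mathbf 1).$$
The operator $\mathcal L_{p,\beta}$ is a polynomial in $p$. At $p=0$, it is the generator of continuous-time Glauber dynamics, for which $\mu_\beta$ is stationary.

**Step 1: mixing.** Let $\partial_if=\frac12(f(x^{i\to+1})-f(x^{i\to-1}))$ and $\lambda(f)=\sum_i\|\partial_if\|_\infty$. Then $\lambda(H)\le nJ$, and the oscillation of $f$ is at most $2\lambda(f)$.

Flipping $x_j$ changes $y_i$ in (4) by at most $2(1-p)\mathbb 1[i=j]+2pc_{ij}$. So for $p,\beta\in[0,1]$,
$$\lambda(\mathcal P_{p,\beta}f)\le(1-p\gamma)\lambda(f).$$
It follows that $\lambda(e^{\tau\mathcal L_{p,\beta}}H)\le nJe^{-K}$, including at $p=0$ by continuity. Averaging over a stationary distribution gives
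$$|v(0,\beta)-\mathbb E_{\mu_\beta}H|\le2nJe^{-K}, \tag{11}$$
and, whenever $pT\ge\tau$,
$$|v(p,\beta)-(\mathcal P^T_{p,\beta}H)(\mathbf 1)|\le4nJe^{-K}. \tag{12}$$

**Step 2: a scale of norms.** Let $\|f\|_\rho$ be the supremum of $\|f(A)\|$ over all commuting involutions, of any dimension, with $\|\operatorname{Im}A_j\|\le\rho$. These norms increase with $\rho$, and $\|f\|_0=\|f\|_\infty$. Lemma 3.1 gives $\|H\|_{\rho_0}\le2nJ$.

Formula (4) also defines $\mathcal P_{p,\beta}$ for complex parameters. Suppose $\rho\le\rho_0$, and suppose $p$ and $\beta$ lie within distance $\sigma$ of $[0,1]$, where $0\le\sigma\le1/(4J)$. We claim that
$$\|\mathcal P_{p,\beta}f\|_\rho\le\|f\|_{\rho+O(J\sqrt\sigma)}. \tag{13}$$

Given $A$, adjoin two qubits per site. Let $Y_i,Z_i$ be Pauli operators on the first. On the second, let
$$C_i=\begin{pmatrix}1-2p&2\sqrt{p(1-p)}\\2\sqrt{p(1-p)}&2p-1\end{pmatrix}.$$
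The matrices $\tilde A_i=\Phi_i(A;Y_i,Z_i,C_i)$ are commuting involutions. Diagonalizing the $A_j$ simultaneously shows that compressing $f(\tilde A)$ to the state $(|+\rangle|0\rangle)^{\otimes n}$ gives $(\mathcal P_{p,\beta}f)(A)$. So it suffices to bound $\|\operatorname{Im}\tilde A_i\|$.

For $p,\beta\in[0,1]$, apply Lemma 3.7 with $\kappa=0$ to the frame and its adjoint. Here $\Delta_*=0$, so $\|\operatorname{Im}\tilde A_i\|\le\rho$. Moving $p$ by $\sigma$ changes $C_i$ by $O(\sqrt\sigma)$, for a suitable choice of square root. Moving $\beta$ by $\sigma$ changes $Z_i\exp(i\operatorname{gd}(\beta\phi_i(A))Y_i)$ by $O(J\sigma)$, by (3) and (9). This proves (13).

**Step 3: derivative bounds.** For $p,\beta\in[0,1]$, (13) says that $\mathcal P_{p,\beta}$ is a contraction in each norm with $\rho\le\rho_0$. The same then holds for $e^{t\mathcal L_{p,\beta}}$ with $t\ge0$.

Choose $\sigma=\Theta((\rho_0/(JK))^2)$ so that the loss in (13) is at most $\rho_0/K$. On the boundary of the $\sigma$-neighborhood of $[0,1]$, we have $|p|\ge\sigma$. The maximum principle in $p$ therefore gives
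$$\|\mathcal L_{p,\beta}f\|_\rho\le\frac2\sigma\|f\|_{\rho+\rho_0/K}$$
whenever $p$ and $\beta$ lie in that neighborhood.

Expand $\mathcal L=\sum_r\mathcal L_rz^r$ in either variable around a point of $[0,1]^2$. By Cauchy's estimate, $\mathcal L_r$ has norm at most $2\sigma^{-r-1}$ between these same two norms. By Duhamel's formula, the coefficient of $z^K$ in $e^{\tau\mathcal L}$ is
$$\sum_{l=1}^K\ \sum_{\substack{r_1+\dots+r_l=K\\r_a\ge1}}\ \int_{\substack{s_0+\dots+s_l=\tau\\s_a\ge0}}e^{s_0\mathcal L_0}\mathcal L_{r_1}e^{s_1\mathcal L_0}\cdots\mathcal L_{r_l}e^{s_l\mathcal L_0}\,ds_1\cdots ds_l.$$
There are fewer than $2^K$ terms. Each loses at most $\rho_0$ in the norm index, and each domain of integration has volume at most $\tau^l$. Applying this operator to $H$, we find that on $[0,1]^2$,
$$\frac{|\partial_p^Kv|}{K!},\ \frac{|\partial_\beta^Kv|}{K!}\le2nJ\Lambda^K,\qquad\Lambda=\frac{4\tau}{\sigma^2}\le\Pi.$$
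By Taylor's theorem, on any interval of length at most $1/(2\Lambda)$ in either variable, $v$ is within $2nJ2^{-K}$ of a polynomial of degree less than $K$.

**Step 4: quadrature and extrapolation.** Split $[0,1]$ into $\lceil2\Lambda\rceil$ equal intervals, and use the $K$-point Gauss rule on each. The nodes $\beta_a$ have positive weights $u_a$ summing to $1$, and
$$\Big|\int_0^1v(0,\beta)\,d\beta-\sum_au_av(0,\beta_a)\Big|\le4nJ2^{-K}.$$

Let $p_1,\dots,p_K$ be the Chebyshev nodes of $[0,1/(2\Lambda)]$, with Lagrange basis $\ell_b$. Then $p_b\ge1/(8K^2\Lambda)$ and $|\ell_b(0)|\le2$. For every $\beta\in[0,1]$,
$$\Big|v(0,\beta)-\sum_b\ell_b(0)v(p_b,\beta)\Big|=O(KnJ2^{-K}).$$

Take $T=\lceil8K^2\Lambda\tau\rceil$, so that $p_bT\ge\tau$ for all $b$. Use the triples $(u_a\ell_b(0),p_b,\beta_a)$. Combining the last two estimates with (2), (11) and (12) bounds the total error by $O(KnJ2^{-K})$. This is at most $\varepsilon/4$ when $C_0$ is large, which proves Lemma 3.9. ∎
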